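# Hypernetworks Hide Only an Affine Map: A Limit on Architectural Defenses Against Gradient Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) keeps data on the clients, but Gradient Inversion Attacks (GIA) can recover it from their updates. Hypernetwork Federated Learning (HyperFL) aims to stop these attacks without noise or cryptography, by generating each client's weights from a secret embedding. We determine what such a design can hide from a computationally unbounded server that sees exact updates. Consider any nondegenerate piecewise polynomial hypernetwork, a secret of any dimension $k$, and a deep target network with sigmoid, tanh or SiLU activations, trained on $n$ inputs in $\mathbb R^d$. We prove that $k+nd+1$ generic rounds determine all input patches up to one affine map, although the secret is trained and each upload combines many local steps. For a stride-one convolution, the images are determined up to one color transformation and one symmetry of the square. The affine ambiguity is unavoidable, and so is linear growth of the number of rounds in the sizes of the embedding and the data. We also prove a first-order version for analytic hypernetworks, and give a linear-time attack that recovers the embedding and the plain gradient from one gradient of the published architecture.

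## 1 Introduction

Modern neural networks need more data than one institution can usually collect or lawfully share. FL (McMahan et al. 2017) responds by exchanging model updates in place of records. The updates, however, can be inverted (Zhu, Liu, and Han 2019; Geiping et al. 2020), and the standard remedies have a price. Cryptographic aggregation adds computation and communication (Bonawitz et al. 2017), while Differential Privacy (DP) reduces accuracy (McMahan et al. 2018).

Guo et al. (2025) proposed another route. In HyperFL, a shared hypernetwork generates the feature extractor from a private embedding, and the classifier also stays private. The server is therefore never sent the weights that processed the data. An attack on one implementation would not dispose of this idea, because a designer could always enlarge the secret or change the hypernetwork. This leads to the question we study:

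> *Over all hypernetworks and all sizes of the secret, how much of a client's data can stay hidden?*

Counting unknowns does not answer it. A secret matrix that mixes all the weights may have many more entries than the dataset. Some changes of the data can also be absorbed by the secret forever, since an affine map of the inputs can be undone in the first layer. We show that, for a broad class of networks, no other change can be absorbed.

The proof treats the upload as a function of the broadcast parameters. A wrong explanation of the transcript can match this function by accident in only boundedly many rounds. After that it must match on an open set. A transcendence theorem of Ax then forces the two explanations to have matching neurons, which we follow down to the inputs.

Our contributions are the following:

- We prove that the transcript determines the data up to one affine map, for every nondegenerate piecewise polynomial hypernetwork. The result covers the two-step local procedure of HyperFL, with hidden labels, hidden minibatches, momentum and weight decay.
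- We construct hypernetworks showing that the ambiguity and the linear number of rounds are necessary. We extend the result, to first order, to analytic hypernetworks.
- We show that one gradient of the published architecture reveals its embedding and its plain gradient in closed form, for any target network.

## 2 Related Work

**Gradient Inversion Attacks.** Phong et al. (2017) recovered the input of a dense layer by dividing its weight gradient by its bias gradient. Later work gives recovery guarantees for batches (Wang, Lee, and Lei 2023; Liu et al. 2024) and exact or certified attacks (Dimitrov et al. 2024; Diana et al. 2026; Shariati and Alambardar Meybodi 2026). These attackers know or choose the weights. Chai et al. (2021) handle a private embedding in the special case of matrix factorization. We know of no earlier reconstruction theorem that ranges over secret parameterizations of a deep network.

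**Privacy Protection in Federated Learning.** Several defenses place a key inside the model (Ren et al. 2023; Zhang et al. 2026). Carlini et al. (2021) prove limits for a different approach, in which encoded records are released. Our bound on the number of rounds is an analogue of the unicity distance of a cipher (Shannon 1949).

**Hypernetworks in Federated Learning.** Hypernetworks (Ha, Dai, and Le 2017) entered FL as a tool for personalization (Shamsian et al. 2021). HyperFL and its successor HyperFL++ (Guo et al. 2026) use them for privacy. Both support this use by experiments and by the apparent difficulty of gradient matching without the private parameters.

**Identifiability.** Sussmann (1992), Fefferman (1994), and Vlačić and Bölcskei (2021) recover weights from the input–output map of a network. We borrow from this literature the idea of locating neurons through complex poles. Here both the inputs and the weights are unknown. Our count of rounds adapts the dimension argument of Sontag (2002).

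## 3 Method

### 3.1 Problem Formulation

We follow one client. Its $n$ inputs are stored in a vector $X\in\mathbb R^{nd}$. Its labels $y_j$ are one-hot vectors over $K\ge3$ classes.

**Target Network.** The first layer reads $M$ *patches* of $q$ entries each. There are offsets $o_1<\dots<o_q$ and distinct base indices $\iota_1,\dots,\iota_M$, and we write
$$\xi_i=(X_{\iota_i+o_1},\dots,X_{\iota_i+o_q},1).$$
Each filter $w\in\mathbb R^{q+1}$ produces the pre-activations $\langle w,\xi_i\rangle$. This describes unpadded convolutions, and also dense layers, where a patch is a whole record.

A unit $\alpha$ in a later layer computes $z_\alpha=\sum_\beta w_{\alpha\beta}\sigma(z_\beta)+b_\alpha$ from its parents in the preceding layer. Every such unit has a parent, and every unit below the last layer has a child. Weights may be shared, provided that the edges leaving any one unit carry different parameters, as in dense and convolutional layers. The activation is
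$$\sigma(z)=\sigma_0(z)+\frac{\sigma_1(z)}{1+e^{-z}},\qquad \sigma_0,\sigma_1\text{ polynomials},\quad\sigma_1\ne0. \tag{1}$$
After rescaling the weights, this includes sigmoid, tanh, SiLU and arbitrarily close smoothings of LeakyReLU.

The feature extractor has parameters $\theta\in\mathbb R^P$. Let $f$ be its vector of last-layer activations with a 1 appended. A private matrix $\psi$, the head, gives the logits $u=\psi f$. The loss is softmax cross-entropy, summed over the minibatch.

**Hypernetwork.** The weights are $\theta=h(\mathbf v,\varphi)$, where $\varphi\in\mathbb R^N$ is shared and $\mathbf v$ is private. We take $h$ to be *piecewise polynomial*: its domain splits into finitely many semialgebraic sets, on each of which it is a polynomial. Backpropagation differentiates the piece in force. Examples are ReLU networks of any depth, low-rank and Kronecker factorizations, and multiplication by secret matrices. The *secret* is $s=(\mathbf v,\psi)\in\mathbb R^k$.

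**Local Training Procedure.** On receiving $\varphi_t$ in round $t$, the client proceeds as in HyperFL.

- **Step 1.** It trains $\psi$ for one epoch of minibatch SGD with rate $\eta_g$.
- **Step 2.** It trains $(\varphi,\mathbf v)$ for $E\ge1$ iterations with rates $\eta_h,\eta_v$, and uploads the final hypernetwork $U_t$.

Both steps use weight decay $\lambda$ and momentum $\mu$, restarted each round. Write $\eta=(\eta_g,\eta_h,\eta_v,\lambda,\mu)$. Any coordinates of $\mathbf v$ may be frozen. The updated secret carries over to the next round. We assume that each minibatch of Step 2 contains at least $q+2$ patches. For a typical convolution, one image suffices.

### 3.2 The Attack

The server knows the architecture, $n$ and $\eta$, and sees the transcript $(\varphi_t,U_t)_{t\le T}$. It is not given the secret, the labels or the minibatches. It samples all unknowns from their posterior distribution and outputs the sampled inputs $\hat X$.

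We call $\hat X$ an *affine copy* of $X$ if a single invertible affine map of $\mathbb R^q$ carries the patches of $X$ onto the patches of $\hat X$, in some order.

## 4 Analysis and Insights

### 4.1 Privacy Leakage Analysis

**Assumption 1.** For each piece of $h$ there is a value of $\mathbf v$ at which, as functions of $\varphi$,

1. the first-layer parameters are linearly independent modulo constants;
2. no nontrivial integer combination of the later edge parameters vanishes identically.

The first condition says that the shared parameters can move the first layer. A shared output bias implies both conditions. The assumption also permits $N\ll P$, and permits layers above the first to be entirely private.

**Assumption 2.** The initial secret, the inputs $X$ and the broadcasts $\varphi_1,\dots,\varphi_T$ have a joint density.

For the broadcasts, it is enough that one other participant adds Gaussian noise of any positive variance to its updates. The secret may be correlated with the data, and may be common to all clients.

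**Theorem 1.** *Let Assumptions 1 and 2 hold. For Lebesgue-almost every $\eta$ and every*
$$T\ge k+nd+1,$$
*the output $\hat X$ is almost surely an affine copy of $X$.*

A longer secret can therefore delay disclosure, but cannot prevent it. For convolutions, overlaps between patches remove most of the remaining ambiguity.

**Corollary 1.** *In Theorem 1, let the inputs be square images with $C$ channels. Let the first layer be a stride-one $\kappa\times\kappa$ convolution with $\kappa\ge2$ and $m\times m$ positions, so that $q=\kappa^2C$. Suppose*
$$nm(m-1)>2\kappa^2(2q+1).$$
*Then almost surely $\hat X$ is obtained from $X$ by reordering the images, applying one symmetry of the square to all of them, and applying one invertible affine map of $\mathbb R^C$ to every pixel.*

Ten CIFAR-size images with $5\times5$ filters satisfy the inequality. For grayscale images, only a global brightness, signed contrast and orientation remain unknown.

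### 4.2 Tightness Analysis

**Proposition 1.** *For each target network and almost every $\eta$, each of the following occurs for some hypernetwork and distribution satisfying Assumptions 1 and 2.*

1. *For a dense first layer, every invertible affine map of the inputs can be absorbed by the secret without changing any upload. The same holds for color maps when the first layer is convolutional.*
2. *The embedding has $2T$ coordinates, and the posterior of $X$ after $T$ rounds has a density on $\mathbb R^{nd}$.*
3. *Whenever $T<nd-q(q+1)$, the output $\hat X$ is almost surely not an affine copy of $X$.*

### 4.3 Analytic Hypernetworks

A hypernetwork may contain attention, normalization or smooth activations. The next result shows that these create no new invisible direction. Let $F(s,X,\varphi)$ be the loss on the whole dataset, with fixed labels.

**Theorem 2.** *Let $O\subset\mathbb R^N$ be open and connected. Let $h$ be real-analytic near $\{\mathbf v\}\times O$ and satisfy the two conditions of Assumption 1 there. Let the entries of $\psi$ be linearly independent over $\mathbb Q$. For almost every $X$, the following holds. If the derivative of $\nabla_\varphi F$ along $(\delta s,\delta X)$ vanishes for every $\varphi\in O$, then there is one matrix $A$ with $\delta\xi_i=A\xi_i$ for all $i$.*

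This has a meaning for noisy observations too. Suppose $\nabla_\varphi F$ is observed with Gaussian noise, at a random $\varphi$ with positive density on $O$. Then every direction of zero Fisher information moves the patches affinely, however large $k$ is.

### 4.4 A Closed-Form Attack on HyperFL

The published hypernetwork is fully connected. With the usual biases, $\mathbf v$ enters only through a layer $W\mathbf v+c$, and the output ends with an added bias $b$. Let $L_e$ and $\mathbf v_e$ be the loss and the embedding in iteration $e$ of Step 2. The optimizer is linear in the gradients, so
$$U=\gamma_0\varphi-\sum_{e=1}^E\gamma_e\nabla_\varphi L_e$$
with public scalars $\gamma_e$.

**Proposition 2.** *Let $G_W,G_c,G_b$ be the corresponding blocks of $\gamma_0\varphi-U$. For any target network, $G_b=\sum_e\gamma_e\nabla_\theta L_e$. If $G_c\neq0$, then $\hat{\mathbf v}=G_W^\top G_c/\|G_c\|^2$ satisfies*
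$$\|\hat{\mathbf v}-\mathbf v_1\|\le\frac{\sum_e|\gamma_e|\,\|\nabla_cL_e\|}{\|G_c\|}\,\max_e\|\mathbf v_e-\mathbf v_1\|.$$

This applies the identity of Phong et al. (2017) to the hypernetwork. The privacy analysis of Guo et al. (2025) considers one gradient, that is, $E=1$. In that setting the server obtains $\mathbf v$, $\theta$ and $\nabla_\theta L$ exactly, in time linear in the size of the upload, without knowing the classifier.

### 4.5 Limitations

Theorems 1 and 2 are identifiability results. We prove no bound on running time or numerical precision, and the worst-case number of rounds exceeds that of a typical training run. The exceptional null set of $\eta$ is not shown to avoid any particular numerical setting. Targets with exact ReLU, max pooling or normalization are not covered, nor are targets with a frozen first layer. Proposition 2 has none of these restrictions on the target.

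## 5 Conclusion

We characterized what a secret parameterization can conceal in noise-free federated training. For the networks considered here, the only lasting protection is one affine map of the input patches. Any stronger guarantee in this setting must come from another source, such as noise, limited precision, limited participation or computational hardness.

## A Proofs of Theoretical Results

We use two published results.

**Ax's theorem** (Ax 1971, Theorem 3). Let $\omega_1,\dots,\omega_l$ be real-analytic functions on $\mathbb R^N$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(\omega_1,\dots,\omega_l,e^{\omega_1},\dots,e^{\omega_l})$ has transcendence degree over $\mathbb R$ at least $l$ plus the generic rank of the Jacobian of $\omega$.

**O-minimality** (Wilkie 1996; van den Dries 1998, Chapter 4). Call a set *definable* if it is first-order definable from real constants, $+,\times,<$ and $\exp$. Definable sets have a dimension that does not increase under projection. It is at most the dimension of a projection plus the largest dimension of a fiber. For a definable subset of $\mathbb R^N$, having dimension below $N$, having empty interior and having measure zero are equivalent.

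### A.1 Proof of Theorem 1

#### The formal round

Fix $(\eta,s,X)$ and the *discrete choices* of one round: the labels, the minibatches and the piece of $h$ used in each iteration.

A *pass* evaluates the feature extractor on one record. The $n$ *initial passes* use the weights $h(\mathbf v,\varphi)$, and serve both Step 1 and the first iteration of Step 2. Each later iteration has its own passes. An *output* evaluates the head on a pass. Thus an initial pass has two outputs if its record lies in the first minibatch $B_1$ of Step 2. Every other pass has one.

The round has two kinds of *gates*.

| Gate | Exponents | Variables | Denominator |
|---|---|---|---|
| Unit $\alpha$ of a pass | $z_\alpha$ | $\tau_\alpha=1/(1+e^{-z_\alpha})$ | $1+e^{z_\alpha}$ |
| Output | $u_c-u_1$ for $2\le c\le K$ | softmax values $p_2,\dots,p_K$ | $1+\sum_{c\ge2}e^{u_c-u_1}$ |

Put $p_1=1-\sum_{c\ge2}p_c$. Training uses these gates only through
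$$\sigma=\sigma_0(z)+\sigma_1(z)\tau,\qquad \sigma'=\sigma_0'(z)+\sigma_1'(z)\tau+\sigma_1(z)\tau(1-\tau),\qquad \nabla_u\mathrm{loss}=p-y. \tag{2}$$

We may therefore run the round *formally*, treating $\varphi$ and the gate variables as indeterminates and using (2) in the chain rule. Each exponent becomes a polynomial in $\varphi$ and the variables of earlier gates. The upload $U$ is also a polynomial. All coefficients are polynomials in $(\eta,s,X)$. Substituting the true values of the variables gives analytic functions of $\varphi$ on all of $\mathbb R^N$.

**Lemma 1.** *Let $\delta$ be a formal directional derivative on a pass. Suppose that the weights, the head and the direction do not involve the variables of that pass. Let $\zeta$ be an exponent that receives unit $\beta$ with a weight $w\ne0$, and suppose $\sigma_1(z_\beta)\ne0$. If $\delta\zeta=0$, then $\delta z_\beta=0$.*

*Proof.* By (2), the coefficient of $\tau_\beta^2$ in $\delta\zeta$ is $-w\,\sigma_1(z_\beta)\,\delta z_\beta$. ∎

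**Lemma 2.** *Let the entries of $X$ be algebraically independent over $\mathbb Q$.*

1. *Suppose $X$ satisfies affine equations whose coefficients generate a field of transcendence degree at most $r$. Then their nonzero linear parts have at most $r$ distinct leading entries, where "leading" means of largest index.*
2. *The $\xi_i$ are linearly independent over $\mathbb Q$. Any $q+1$ of them are linearly independent over $\mathbb R$.*
3. *A linear functional that is rational on every $\xi_i$ is a multiple of the last coordinate.*

*Proof.* With $l$ distinct leading entries, we can solve for $l$ entries of $X$ in terms of the others and the coefficients. Hence $nd\le nd-l+r$, which is part 1.

The first coordinates of the $\xi_i$ are different entries of $X$, which gives independence over $\mathbb Q$. Now take a functional that is not a multiple of the last coordinate. It has different leading entries on different patches. If it vanished on $q+1$ patches, we could scale one coefficient to 1 and contradict part 1 with $r=q$. If it were rational on all $M\ge q+2$ patches, we would contradict part 1 with $r=q+1$. ∎

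#### Regular states

Call $(\eta,s,X)$ *regular* if the entries of $X$ are algebraically independent over $\mathbb Q$ and, for all discrete choices, the formal round has the following properties.

- **(R1)** The first-layer parameters of the $E$ iterations are jointly linearly independent over $\mathbb R$ modulo constants.
- **(R2)** All exponents are jointly linearly independent over $\mathbb Q$ modulo constants.
- **(R3)** Each pre-activation involves the variables of all its parents. The upload involves the variable of every last-layer unit of every initial pass.

**Lemma 3.** *The non-regular triples lie in a countable union of zero sets of nonzero polynomials.*

*Proof.* Regularity consists of countably many requirements, each of which fails on an algebraic set. It is enough to exhibit one regular triple.

Take $\eta_g=\eta_h=1$ and $\eta_v=\lambda=\mu=0$. Let the entries of $X$ and $\psi$ be algebraically independent. Choose $\mathbf v$ so that Assumption 1 holds for all pieces at once. This is possible because, for each piece, the bad values lie in countably many proper algebraic sets. Write $h_e(\varphi)$ for the piece used in iteration $e$, evaluated at this $\mathbf v$.

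To *silence* an output is to substitute $p=y$, which removes its contribution to every update. If all outputs are silenced, iteration $e$ has weights $h_e(\varphi)$ and head $\psi$. All edge weights are then nonzero, and the first-layer pre-activations are nonconstant. By induction over layers, $z_\alpha$ involves the variable of each parent $\beta$ with coefficient $w_{\alpha\beta}\sigma_1(z_\beta)\ne0$. This proves the first part of (R3) and shows that Lemma 1 applies to these passes.

Moreover, the formal gradient $\nabla_\varphi z_\beta$ is nonzero for every unit. Otherwise Lemma 1, applied down a path, would make a first-layer pre-activation constant.

*Second part of (R3).* Fix a record $j$ and a last-layer unit $\beta$. Let $\psi_\beta$ be the corresponding column of the head.

If $j\in B_1$, silence all outputs except that of $j$ in the first iteration of Step 2. The coefficient of $\tau_{j\beta}^2$ in $U$ is
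$$\sigma_1(z_{j\beta})\,\langle\psi_\beta,p_j-y_j\rangle\,\nabla_\varphi z_{j\beta}\neq0.$$

If $j\notin B_1$, keep only the Step 1 output of $j$ and the first-iteration output of some $l\in B_1$. Step 1 changes the head to $\psi-(p_j-y_j)f_j^\top$. The coefficient of $\tau_{j\beta}$ in $U$ is then
$$\sigma_1(z_{j\beta})\,\langle p_j-y_j,p_l-y_l\rangle\,\sigma'(z_{l\beta})\,\nabla_\varphi z_{l\beta}\ne0.$$

*(R1).* Let $\theta_e$ be the weights in iteration $e$. Suppose $\sum_e\langle c_e,\theta_e\rangle$ is constant, where the real vectors $c_e$ are supported on the first layer. Let $e$ be the first index with $c_e\neq0$, and silence all outputs outside iteration $e$. Put
$$J=\partial_\varphi h_e,\qquad R=\sum_{e'>e}\langle c_{e'},h_{e'}\rangle,\qquad g=\sum_{j\in B_e}(\partial_\theta u_j)^\top(p_j-y_j).$$
The relation becomes
$$\langle c_e,h_e(\varphi)\rangle+R(\varphi-J^\top g)=\text{constant}.$$

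Setting $p=y$ gives $\nabla R=-J^\top c_e$. The terms linear in $p-y$ then give $\langle JJ^\top c_e,g\rangle=0$. So every logit difference of the minibatch has zero derivative along $\delta\theta=JJ^\top c_e$. By Lemma 1, so does every first-layer pre-activation of the minibatch.

The vectors $\xi_i$ of the minibatch span $\mathbb R^{q+1}$ by Lemma 2. Hence the first-layer part of $\delta\theta$ vanishes, and
$$\|J^\top c_e\|^2=\langle c_e,\delta\theta\rangle=0.$$
Thus $\langle c_e,h_e\rangle$ is constant, contrary to Assumption 1.

*(R2).* Suppose an integer combination of the exponents is constant. Each output contributes a term $\langle a,u\rangle$, where $a\in\mathbb Z^K$ has zero sum.

First silence all outputs. A last-layer variable of a pass now occurs only in the logits of that pass. Its coefficient is $\sigma_1(z_\beta)\langle a,\psi_\beta\rangle$, where $a$ is the sum of the vectors of the outputs on that pass. Hence $a=0$ for every pass, and the logits cancel from the silenced relation.

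Next consider the highest layer of a pass that has a nonzero coefficient $a_\alpha$. If it is not the first layer, take a parent $\beta$ of $\alpha$. The coefficient of $\tau_\beta$ is $\sigma_1(z_\beta)\sum_{\alpha'}a_{\alpha'}w_{\alpha'\beta}$. It is nonzero by Assumption 1, because the edges leaving $\beta$ carry different parameters. This is a contradiction.

The original relation therefore consists of first-layer terms and
$$\sum_{j\in B_1}\langle a_j,\;u_j^{\text{Step 2}}-u_j^{\text{Step 1}}\rangle .$$
Now silence only Step 2. The first-layer terms become polynomials in $\varphi$, and
$$u_j^{\text{Step 2}}-u_j^{\text{Step 1}}=-\sum_l(p_l-y_l)\langle f_l,f_j\rangle,$$
where $l$ ranges over the records processed with or after $j$ in Step 1. For a last-layer unit $\beta$, the coefficient of $\tau_{j\beta}^2$ in the relation is $-\sigma_1(z_{j\beta})^2\langle a_j,p_j-y_j\rangle$. So $a_j=0$.

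Only first-layer terms remain. Their coefficients vanish by (R1) and the independence of the $\xi_i$ over $\mathbb Q$. ∎

#### From formal identities to functions

**Lemma 4.** *Let $\omega_1,\dots,\omega_l$ be analytic on $\mathbb R^N$, linearly independent over $\mathbb Q$ modulo constants, and contained in $\mathbb R(\varphi,e^{\omega_1},\dots,e^{\omega_l})$. Then the coordinates of $\varphi$ and the $e^{\omega_i}$ are algebraically independent over $\mathbb R$.*

*Proof.* Append a real multiple of each coordinate of $\varphi$ to the list, keeping it independent modulo constants. Each choice excludes only countably many multipliers. The Jacobian now has rank $N$, so Ax's theorem gives transcendence degree at least $l+2N$. The resulting field is generated by $\varphi$ and the $l+N$ exponentials. These $l+2N$ generators are therefore algebraically independent. ∎

At a regular triple, it follows that *$\varphi$ and the gate variables are algebraically independent as functions*. To see this, order the gates as they are computed and suppose the claim holds for the first $i-1$ gates. The exponents of the first $i$ gates are polynomials in $\varphi$ and those variables, so (R2) holds for them as functions. By Lemma 4, their exponentials are algebraically independent over $\mathbb R(\varphi)$. The variables of these gates are equally many and generate the same field, which completes the induction.

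From now on we identify formal polynomials at regular triples with functions.

#### Rigidity

**Lemma 5.** *Let $(\eta,s,X)$ and $(\eta,s',X')$ be regular, with any labels and minibatches. If their uploads agree for all $\varphi$ in a nonempty open set, then $X'$ is an affine copy of $X$.*

*Proof.* The pieces used by the two runs partition the open set into finitely many definable parts. One part has interior. Fix its pieces. The two resulting analytic uploads then agree on all of $\mathbb R^N$.

Let $\mathcal A$ and $\mathcal A'$ be the rings of real polynomials in $\varphi$ and the gate variables of the respective runs. Then $U\in\mathcal A\cap\mathcal A'$.

**Claim.** *If $G\in\mathcal A\cap\mathcal A'$ involves the variable $\tau_\alpha$ of the first run, then $z_\alpha$ is a nonzero rational multiple of a pre-activation of the second run.*

Modulo constants, the exponents of both runs generate a free abelian group. Choose a basis $\omega_1,\dots,\omega_l$ consisting of integer combinations of exponents, and put $Y_i=e^{\omega_i}$. The exponential of every exponent is a positive constant times a Laurent monomial in $Y$. Hence all exponents lie in $\mathbb R(\varphi,Y)$. By Lemma 4,
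$$\mathcal R=\mathbb C[\varphi][Y_1^{\pm1},\dots,Y_l^{\pm1}]$$
is a Laurent polynomial ring, and so has unique factorization.

Let $\mathcal R_0\subset\mathcal R$ be generated over $\mathbb C[\varphi]$ by the exponentials of the first run and their inverses. By (R2), it is a Laurent polynomial ring in these exponentials. The ring $\mathcal R$ is a free $\mathcal R_0$-module, with one basis monomial for each coset of the subgroup generated by the first run's exponents.

Put $Q=1+e^{z_\alpha}$ and write $G=\sum_{i\le r}G_i\tau_\alpha^i$, with $r\ge1$ and $G_r\neq0$. Let $D$ be a product of the other denominators of the first run that clears all the $G_i$. Then $V=DQ^rG$ lies in $\mathcal R_0$, and
$$V\equiv(-1)^rDG_r\not\equiv0\pmod Q .$$
The quotient $\mathcal R_0/Q\mathcal R_0$ is a domain, and $\mathcal R/Q\mathcal R$ is free over it. So multiplication by $V$ is injective on $\mathcal R/Q\mathcal R$.

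Since $G\in\mathcal A'$, some product $D'$ of denominators of the second run satisfies $D'G\in\mathcal R$. Then $Q$ divides $VD'=DQ^r(D'G)$. By injectivity, $Q$ divides $D'$.

Write $e^{z_\alpha}=cY^{\nu a}$, with $c>0$, an integer $\nu\ge1$ and a primitive vector $a\in\mathbb Z^l$. The binomial
$$\Pi=Y^a-c^{-1/\nu}e^{\pi\sqrt{-1}/\nu}$$
is prime, because a change of basis makes $Y^a$ a coordinate. It divides $Q$, so it divides one denominator of the second run.

That denominator cannot belong to an output. An output denominator has the form $1+\sum_{i=2}^Kc_iY^{a_i}$, and the $a_i$ are linearly independent by (R2). Extend them to a basis of $\mathbb Q^l$. Divide this basis by an integer $L$, chosen so that the resulting lattice contains $\mathbb Z^l$. In the Laurent ring of that lattice, the denominator is the Fermat polynomial $1+\sum_ic_iZ_i^L$, which is irreducible because $K-1\ge2$. It is therefore irreducible in $\mathcal R$. As it has at least three terms, it is not an associate of $\Pi$.

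So $\Pi$ divides $1+e^{z'}$ for a unit of the second run. Write $e^{z'}=c'Y^{a'}$. Reduction modulo $\Pi$ shows that $a'=\nu'a$ for a nonzero integer $\nu'$. Taking absolute values gives $c'=c^{\nu'/\nu}$. Hence $z'=(\nu'/\nu)z_\alpha$, which proves the claim.

**Descent to the first layer.** By (R3), the claim applies to $G=U$ and every last-layer unit of an initial pass. Its conclusion places the pre-activation of that unit in $\mathcal A\cap\mathcal A'$. By (R3) again, the claim then applies to this pre-activation and each of its parents. Continuing downward, we reach every first-layer unit of every initial pass.

The pre-activations of these units are polynomials in $\varphi$ alone. Their partners in the second run must also be first-layer units, since all higher pre-activations involve a gate variable.

Fix one initial filter $w(\varphi)$ of the first run. For every patch $i$, we have shown that
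$$\langle w(\varphi),\xi_i\rangle=\rho_i\,\langle w'_{\chi(i)}(\varphi),\xi'_{\pi(i)}\rangle,\qquad\rho_i\in\mathbb Q\setminus\{0\}. \tag{3}$$
Here $\chi(i)$ specifies an iteration and a filter of the second run. The functions on the left are pairwise non-proportional, so the pairs $(\chi(i),\pi(i))$ are distinct.

Let $M_\chi$ be the number of indices with $\chi(i)=\chi$. The left sides of (3) span a space of dimension $q+1$. By (R1) and Lemma 2, the right sides span a space of dimension $\sum_\chi\min(M_\chi,q+1)$. Since $\sum_\chi M_\chi=M\ge q+2$, only one value of $\chi$ can occur. In particular, $\pi$ is a permutation.

The coordinates of $w$ and of $w'_\chi$ are now two bases of one space of functions. So $w=A^\top w'_\chi$ for a constant invertible matrix $A$, and (3) gives $A\xi_i=\rho_i\xi'_{\pi(i)}$. The last row of $A$ takes the rational value $\rho_i$ on $\xi_i$. By Lemma 2 it is a multiple of the last coordinate, so all $\rho_i$ equal one number $\rho$. Then $A/\rho$ is the required affine map. ∎

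#### Counting rounds

*All states are regular.* Fix the discrete choices of the rounds before $t$, and let $s_t$ be the secret at the start of round $t$. The map
$$(\eta,s_1,X,\varphi_1,\dots,\varphi_{t-1})\longmapsto(\eta,s_t,X)$$
is analytic on a Euclidean space. At $\eta=0$ we have $s_t=s_1$, so its differential there is surjective. A nonzero polynomial therefore pulls back to a nonzero analytic function, whose zero set is null.

There are finitely many discrete choices. By Lemma 3, Fubini's theorem and Assumption 2, for almost every $\eta$ the true state is almost surely regular in every round. The posterior sample has the same joint law with the transcript as the truth. So it too is almost surely regular in every round, and it reproduces all uploads.

*Some round gives agreement on an open set.* Fix the true $(s_1,X)$, and fix labels and minibatches for both runs. For a candidate $Z'=(s_1',X')\in\mathbb R^{k+nd}$, let
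$$S_t(Z',\varphi_1,\dots,\varphi_{t-1})\subset\mathbb R^N$$
be the set of round-$t$ broadcasts on which the two uploads agree. This is a definable family. Each set $S_t\setmin\operatorname{int}S_t$ has empty interior, and so has dimension at most $N-1$. Therefore
$$\{(Z',\varphi_1,\dots,\varphi_T):\ \varphi_t\in S_t\setminus\operatorname{int}S_t\ \text{ for all }t\}$$
has dimension at most $k+nd+T(N-1)<TN$. Its projection to the broadcasts is null.

Apply Fubini's theorem and Assumption 2, and take the finite union over labels and minibatches. Almost surely, *every* candidate that reproduces the uploads has $\varphi_t\in\operatorname{int}S_t$ for some $t$. Lemma 5, applied to the posterior sample in that round, proves Theorem 1. ∎

### A.2 Proof of Corollary 1

Almost surely, the pixels of $X$ are algebraically independent and $\hat X$ is an affine copy of $X$. Write $x_i\in\mathbb R^q$ for patch $i$ without its appended 1, and write the affine map as $x\mapsto Ax+b$.

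Horizontally adjacent patches of $\hat X$ agree on their overlap. Pulling these identities back through the affine map gives a vector space $\mathcal E$ of equations
$$\langle a,x_i\rangle-\langle a',x_{j(i)}\rangle=\gamma. \tag{4}$$
It has dimension $\kappa(\kappa-1)C$, and each nonzero member has $a,a'\neq0$. The equations hold for $nm(m-1)$ indices $i$. The map $i\mapsto j(i)$ is injective and has no fixed point.

Fix a nonzero equation and view its left sides as linear forms in the pixels. A pixel occurs in at most $2\kappa^2$ of these forms. By Lemma 2, the nonzero forms have at most $2q+1$ leading pixels. The assumed inequality therefore forces one form to vanish identically.

For that index, the two patches lie in one image and differ by a shift $\Delta\neq0$. Moreover $\gamma=0$, and (4) is a combination of the overlap identities for this shift. Those identities form a space of dimension $(\kappa-|\Delta_1|)(\kappa-|\Delta_2|)C$.

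Finitely many such spaces cover $\mathcal E$, so one of them contains it. Comparing dimensions, $\Delta$ is a unit vector and $\mathcal E$ consists of all the overlap identities for $\Delta$. The pixels are distinct numbers, so $j(i)$ is the $\Delta$-neighbor of $i$ for every $i$.

Vertical adjacency gives a unit vector $\Delta'$ in the same way. Because the correspondence between patches is injective, $\Delta'\neq\pm\Delta$. So the position grid of each image of $\hat X$ maps onto that of an image of $X$, always by the same symmetry of the square. Undo this symmetry and reorder the images. The correspondence is now the identity.

Split $A$ into $C\times C$ blocks $A_{o,o'}$, indexed by positions in the window, and set $A_{o,o'}=0$ when $o'$ is outside the window. Whenever $o$ and $o+\Delta$ are adjacent in the window, the description of $\mathcal E$ gives
$$A_{o+\Delta,\,o'+\Delta}=A_{o,o'}\quad\text{for all }o'\in\mathbb Z^2,\qquad b_{o+\Delta}=b_o .$$
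Thus $A_{o,o'}$ depends only on $o'-o$. Every nonzero difference leads out of the window from some $o$, so its block is zero. Hence $A$ is block diagonal with equal blocks, and the blocks of $b$ are equal. ∎

### A.3 Proof of Proposition 1

**Part 1.** Start from any $h$ that satisfies Assumption 1. Add to the embedding a frozen affine map $\Gamma$ of the input space, or of the color space, acting on the vectors $\xi_i$. Replace each generated filter $w$ by $\Gamma^\top w$. The new hypernetwork is piecewise polynomial and satisfies Assumption 1 at $\Gamma=I$. Training depends on $(\Gamma,X)$ only through the vectors $\Gamma\xi_i$. So $(\Gamma G^{-1},GX)$ produces the same uploads for every invertible $G$ of the same type.

**Part 2.** Take $N=E=1$ and
$$h(\mathbf v,\varphi)=(\varphi,\varphi^2,\dots,\varphi^P)+R_{\mathbf v}(\varphi)\,\mathbf e,\qquad R_{\mathbf v}(\varphi)=\sum_{i=0}^{2T-1}v_i\varphi^i,$$
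where $\mathbf e$ is the coordinate vector of a first-layer bias. Assumption 1 holds at $\mathbf v=0$. Freeze $\mathbf v$, and let $\mathbf v$, $\psi$, $X$ and the broadcasts be independent standard Gaussians.

Condition on $X$, the initial head, the labels, the minibatches, the broadcasts and the values $R_{\mathbf v}(\varphi_t)$. Then $U_t$ is an affine function of $R'_{\mathbf v}(\varphi_t)$, with slope $-\eta_h\langle\nabla_\theta L,\mathbf e\rangle$.

For almost every $\eta$, this slope is almost surely nonzero. Indeed, with Step 1 silenced and a generic state, Lemma 1 shows that it is a nonzero formal polynomial. By A.1, the actual state almost surely avoids the exceptional polynomial conditions and is regular. The slope is then a nonzero analytic function of $\varphi_t$.

By Hermite interpolation, the $T$ values and $T$ derivatives of $R_{\mathbf v}$ form a nondegenerate Gaussian vector. So the uploads have a conditional density. It follows that $X$ and the transcript have a joint density, and the posterior of $X$ has a density.

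**Part 3.** Use the same example without $\mathbf v$. Fix everything except $X$. The uploads are an analytic map $\mathbb R^{nd}\to\mathbb R^T$. Off a null set, this map has constant rank at most $T$. The conditional laws of $X$ are therefore absolutely continuous on manifolds of dimension at least $nd-T$.

The affine copies of a given dataset form a definable set of dimension at most $q(q+1)$. This uses the convention that every entry of $X$ lies in some patch, since entries that the network never reads can be deleted. When $nd-T>q(q+1)$, such a set has posterior probability zero. ∎

### A.4 Proof of Theorem 2

Here we regard the gates as functions of $X$, and apply Lemma 4 with $X$ in place of $\varphi$.

Fix $\varphi_0\in O$. The hypothesis says that
$$\delta F(\varphi)-\delta F(\varphi_0)=0\qquad\text{for all }\varphi\in O. \tag{5}$$
These are linear equations in $(\delta s,\delta X)$. Their coefficients are real polynomials in $X$ and the gate variables at $\varphi$ and $\varphi_0$.

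There are finitely many unknowns. So we can choose points $\varphi_1,\dots,\varphi_r$ whose equations span all the others over the field of meromorphic functions of $X$. Let $\mathbb F$ be generated over $\mathbb R(X)$ by the exponentials of the gates at $\varphi_0,\dots,\varphi_r$. Cramer's rule gives a basis of solutions of (5) with entries in $\mathbb F$. Off the zero set of one minor, its values span all solutions at $X$. It is therefore enough to treat a solution with entries in $\mathbb F$.

We claim that, for almost every $\varphi\in O$, the gate variables at $\varphi$ are algebraically independent over $\mathbb F$. Let $\mathcal Z$ be the countable $\mathbb Q$-span of the exponents at $\varphi_0,\dots,\varphi_r$, taken modulo constants.

Consider a nontrivial integer combination of the first-layer exponents at $\varphi$. It is affine in $X$. The coefficient of its leading entry is a nontrivial combination of filter coordinates, and so is a nonconstant analytic function of $\varphi$. Hence, for almost every $\varphi$, no such combination lies in $\mathcal Z$. Apply Lemma 4 to these exponents together with a basis of the group generated by the earlier ones. This proves the claim for the first layer.

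For almost every $\varphi$, the later edge parameters are also linearly independent over $\mathbb Q$. Suppose the claim holds up to some layer. As in the proof of (R2), a nontrivial integer combination of the next layer's exponents involves a variable of the current layer. It therefore lies outside the span of the constants and all earlier exponents. Lemma 4 extends the claim to the next layer. The outputs are handled in the same way, using the assumption on $\psi$.

For such a $\varphi$, equation (5) reads
$$\sum_j\langle p_j-y_j,\delta u_j\rangle\in\mathbb F,$$
and this is a formal identity in the new variables. The coefficients of the output variables show that every logit difference has zero derivative. By Lemma 1, for each filter $w$ and every patch $i$,
$$\langle w(\varphi),\delta\xi_i\rangle=-\langle\delta w(\varphi),\xi_i\rangle .$$
By Assumption 1, we can choose $q+1$ such points $\varphi$ at which the vectors $w(\varphi)$ form a basis of $\mathbb R^{q+1}$. Solving the resulting linear system gives $\delta\xi_i=A\xi_i$, with $A$ independent of $i$. ∎

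### A.5 Proof of Proposition 2

The chain rule gives $\nabla_bL_e=\nabla_\theta L_e$ and $\nabla_WL_e=(\nabla_cL_e)\mathbf v_e^\top$. The first identity is the statement about $G_b$. The second, together with $G_c=\sum_e\gamma_e\nabla_cL_e$, gives
$$\hat{\mathbf v}-\mathbf v_1=\frac1{\|G_c\|^2}\sum_e\gamma_e\langle\nabla_cL_e,G_c\rangle(\mathbf v_e-\mathbf v_1).$$
The bound follows from the triangle and Cauchy–Schwarz inequalities. ∎
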